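# Entrywise Error Estimation for Random Fourier Features in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Features (RFF) approximate an $n\times n$ kernel matrix without forming it. Yao, Erichson and Lopes (2023) proved that a bootstrap correctly estimates the largest entrywise error of this approximation, for arbitrary data and shift-invariant kernels. However, each bootstrap sample inspects all $n^2$ entries, which is the cost that RFF is meant to avoid. This paper shows that the quadratic cost is unnecessary. Under the same assumptions, a quantile of the error can be estimated to relative accuracy $O(\eta)$ in expected time $n^{2-c/\log(1/\eta)}$, and with asymptotically exact coverage in expected time $n^{2-c/\log\log n}$. By comparison, bootstrapping a subset of the entries saves only a power of $\eta$ in the exponent, and we prove this in both directions. We also give an explicit error bound that is tight up to a constant factor and takes nearly linear time. The main step uses the random phase in RFF to split any dataset into cells that are either negligibly small or have extreme bootstrap entries that stand far out from typical ones.

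## 1 INTRODUCTION

Random Fourier Features (Rahimi and Recht, 2007) replace a kernel matrix $\mathsf K\in\mathbb R^{n\times n}$ with a random approximation $\tilde{\mathsf K}=\mathsf Z\mathsf Z^\top$, where $\mathsf Z$ has $s\ll n$ columns. To tell the user how accurate this approximation is, Yao et al. (2023) proposed resampling the columns of $\mathsf Z$. They asked that an error estimate have the correct coverage probability, that it not access $\mathsf K$, and that it be cheap to compute.

Their paper establishes the first and third properties for different norms. The coverage theorem concerns the entrywise norm $\|\tilde{\mathsf K}-\mathsf K\|_\infty$. The cost analysis for matrix approximation concerns the operator norm, where the power method avoids forming any $n\times n$ matrix. In the entrywise norm, a bootstrap sample is a maximum of $n^2$ inner products. For a comparable price, the user could compute $\mathsf K$ and read off the actual error.

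This leads to our question: *can the largest of the $n^2$ errors be estimated without doing $n^2$ work?* Two features make this difficult. The data are arbitrary, so a small and unknown group of entries may determine the maximum. In addition, the maximum can concentrate in a window of relative width $1/\log n$, so correct coverage requires high precision.

**Contributions.** The following results hold for all shift-invariant kernels and all datasets, in any dimension.

1. We give an estimate with relative error $O(\eta)$ and expected cost $n^{2-c/\log(1/\eta)}$. A suitable choice of $\eta$ gives exact asymptotic coverage at cost $n^{2-c/\log\log n}$, with no more features than Yao et al. require (Theorem 1).
2. We analyze the simpler strategy of bootstrapping a subset of the entries. For relative error of order $\eta$, it is sufficient to use $n^{2-c\eta^2/\log(1/\eta)}$ entries and necessary to use $n^{2-O(\eta)}$ (Theorem 2).
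3. We give a conservative bound, tight up to a constant factor, that needs only matrix-vector products with $\mathsf Z$ (Theorem 3).

### 1.1 Preliminaries on kernels and RFF

Let $k$ be a continuous, positive definite, shift-invariant kernel on $\mathbb R^d$ with $k(0,0)=1$. By Bochner's theorem, $k(x,x')=\mathbf E\cos\langle W,x-x'\rangle$ for some random vector $W$. Fix points $x_1,\dots,x_n$, and let $\mathsf K_{ab}=k(x_a,x_b)$. For an independent phase $U$ that is uniform on $[0,2\pi]$, define the random feature
$$Z(a)=\sqrt2\cos(\langle W,x_a\rangle+U),\qquad a=1,\dots,n.$$
Then $\mathbf EZ(a)=0$ and $\mathbf E[Z(a)Z(b)]=\mathsf K_{ab}$. Given independent copies $Z_1,\dots,Z_s$, the matrix $\mathsf Z$ has entries $\mathsf Z_{al}=Z_l(a)/\sqrt s$.

### 1.2 Formalizing the problem

Let $F_s$ be the distribution function of $\|\tilde{\mathsf K}-\mathsf K\|_\infty=\max_{a,b}|\tilde{\mathsf K}_{ab}-\mathsf K_{ab}|$, and let $\varepsilon_{1-\alpha}$ be its $(1-\alpha)$-quantile. We seek an estimate $\hat\varepsilon$ computed from $\mathsf Z$ alone. It should be *accurate*, meaning that $\hat\varepsilon/\varepsilon_{1-\alpha}$ is close to 1. Ideally it should also be *calibrated*, meaning that $F_s(\hat\varepsilon)$ is close to $1-\alpha$. Cost is measured in real arithmetic operations, comparisons and random draws.

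### 1.3 Related work

A priori bounds on the entrywise error appear in Rahimi and Recht (2007), Sutherland and Schneider (2015), and Sriperumbudur and Szabó (2015). Entrywise bootstrap estimates were developed by Lopes et al. (2019) for matrix multiplication and by Yao et al. (2023) for RFF. Both evaluate every entry of each resampled product. The underlying theory for maxima (Chernozhukov et al., 2022; Lopes and Masini, 2026) concerns statistical accuracy. To our knowledge, no subquadratic estimate with a guarantee of accuracy or calibration for arbitrary data was known.

Finding large entries of a matrix product by fast matrix multiplication goes back to Valiant (2015) and Karppa et al. (2018). For closest pairs in Hamming dimension $\lambda\log n$, the worst-case algorithm of Alman et al. (2016) takes time $n^{2-\tilde\Omega(1/\sqrt\lambda)}$. This bound gives no saving in the dimensions $s\gg\log^5n$ considered here.

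The closest work is that of Alman et al. (2024), who obtain time $n^{2-\Omega(\log\log\lambda/\log\lambda)}$ for independent uniformly random vectors. We borrow their device of summing an even power over a group of entries and bounding the sum in expectation. Their analysis does not cover the rows of $\mathsf Z$, which inherit the arbitrary geometry of the data. Our contribution is a reduction that makes the device work for every such geometry, together with its statistical analysis.

The reduction is similar in spirit to data-dependent hashing (Andoni and Razenshteyn, 2015), and it uses the farthest-first traversal of Gonzalez (1985). Dimension reduction and sparsification for Gaussian suprema are studied by Meka (2015) and De et al. (2024), whose constructions work with the whole index set. The use of hypercontractivity in Theorem 2 follows a theme of Chatterjee (2014).

**Notation.** We write $L=\log n$, and $|\cdot|$ denotes the Euclidean norm. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $c_\alpha,C_\alpha$ may depend on $\alpha$. Sample variances use the unbiased normalization. Probability, expectation and standard deviation conditional on $\mathsf Z$ are written $\mathbf P_*$, $\mathbf E_*$ and $\mathrm{sd}_*$.

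## 2 METHOD

We use a Gaussian multiplier bootstrap based on the first $m$ features. For $g\sim N(0,I_m)$ with coordinate average $\bar g$, put
$$X_{ab}=\sum_{l=1}^m\omega_lZ_l(a)Z_l(b),\qquad \omega_l=\frac{g_l-\bar g}{\sqrt{m-1}}. \tag{2.1}$$
The aim is to find the largest value of $|X_{ab}|$ while evaluating few entries.

If the largest entry is many standard deviations from zero, it dominates a sum of high powers of other entries, and such sums can be computed in bulk. For general data, the largest entry need not stand out in this way. We therefore partition the data into cells and recenter $X$ on each pair of cells.

Given an accuracy parameter $\eta$, define
$$J=\lceil2\log_2(1/\eta)\rceil,\quad D=\lfloor n^{1/(4J)}\rfloor,\quad q=2\lfloor c_0L/J\rfloor,\quad \kappa=\lceil\eta^{-6}L\rceil,\quad m_0=\lfloor\eta^{-6}L^2\rfloor .$$
The absolute constants $c_0$ (here) and $C_0$ (below) are fixed in Appendix A. Let $\hat\delta(a,a')$ be the sample standard deviation of $Z_l(a)-Z_l(a')$ over $l\le m_0$. This is a pseudometric on $\{1,\dots,n\}$.

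A *traversal* of a set with $p$ centers picks an arbitrary first center, and then repeatedly picks a point farthest from the current centers. It stops after $p$ centers, or earlier if all distances to the centers are zero. Each point is then assigned to a nearest center. If the resulting covering radius is $r>0$, then there are $p$ centers, and they are pairwise at least $r$ apart.

---

**Algorithm 1. (Partition into cells)**

1. Traverse $\{1,\dots,n\}$ with $\lfloor n^{1/4}\rfloor$ centers. Let $R_0$ be the larger of the covering radius and $L^{-1/2}$. Declare the resulting cells active, each with radius $R_0$.
2. Repeat $J$ times. For each active cell, with radius $R$, run a traversal with $D$ centers.
   - If the covering radius is at most $R/2$, replace the cell by its subcells. These are active and have radius $R/2$.
   - Otherwise, keep the cell with its existing center and radius, deactivate it, and call it *rich*.
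3. Call the remaining active cells *small*. *Retain* all points of rich cells and the centers of small cells.

---

There are at most $n^{1/4}D^J\le\sqrt n$ cells. A small cell has radius at most $\eta^2R_0$. A rich cell has radius $R\in(\eta^2R_0,R_0]$, and it contains $D$ points that are pairwise more than $R/2$ apart.

Set $m=\lfloor\eta^{-6}L/R_0^2\rfloor\le m_0$ in (2.1), and let $T$ be the maximum of $|X_{ab}|$ over retained $a,b$. Consider rich cells $\mathcal A,\mathcal B$, possibly equal, with centers $o,o'$. For $a\in\mathcal A$ and $b\in\mathcal B$, the recentered entry is
$$V_{ab}=X_{ab}-X_{oo'}=(X_{ao'}-X_{oo'})+(X_{ob}-X_{oo'})+\langle u_a,v_b\rangle, \tag{2.2}$$
where
$$u_a=\big(\omega_l(Z_l(a)-Z_l(o))\big)_{l\le m},\qquad v_b=\big(Z_l(b)-Z_l(o')\big)_{l\le m}.$$
Let $\Pi$ be an independent $\kappa\times m$ matrix with i.i.d. $N(0,1/\kappa)$ entries. Define $\tilde V_{ab}$ by replacing $\langle u_a,v_b\rangle$ with $\langle\Pi u_a,\Pi v_b\rangle$ in (2.2).

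Finally, cut each rich cell into groups of $2^q$ points, allowing one smaller group per cell. A *block* is a product of two groups.

---

**Algorithm 2. (Subquadratic error estimation)**

**Input:** The matrix $\mathsf Z$, the numbers $\alpha$ and $\eta$, and the cells from Algorithm 1.

**For** $j=1,\dots,N=\lceil L\rceil$, draw $g$ and $\Pi$ afresh and do the following.

1. Evaluate $X_{ab}$ for all retained pairs that involve the center of a small cell.
2. For each ordered pair of rich cells, let $R$ be the larger radius and put $t=16C_0R\sqrt q$.
   - Flag each block on which $\sum\tilde V_{ab}^{\,q}\ge t^q$, and evaluate $X$ on the flagged blocks.
   - If these entries do not include both one with $V_{ab}\ge2t$ and one with $V_{ab}\le-2t$, evaluate $X$ on the whole cell pair.
3. Let $T_j$ be the largest value of $|X_{ab}|$ evaluated.

**Return:** $\hat\varepsilon=s^{-1/2}\,\mathrm{quantile}(T_1,\dots,T_N;1-\alpha)$, the rescaled empirical quantile.

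---

**Remarks.** Tightly clustered data have a small $R_0$, and more features are then needed to resolve their geometry. The sketch $\Pi$ keeps this from increasing the dimension of the search. It only decides where to look, since all reported values are computed from (2.1).

## 3 COMPUTATIONAL EFFICIENCY

Throughout, $\eta\ge1/L$, so $m_0$ and $\kappa$ are at most $L^8$. A distance, an entry of $X$, or a sketched vector therefore costs $L^C$ operations. Algorithm 1 and Step 1 of Algorithm 2 together cost at most $n^{3/2}L^C$.

To compute the block sums, write $\tilde V_{ab}=\langle y_a,z_b\rangle$, where
$$y_a=(X_{ao'}-X_{oo'},\,1,\,\Pi u_a),\qquad z_b=(1,\,X_{ob}-X_{oo'},\,\Pi v_b).$$
For groups $A$ and $B$, the multinomial theorem gives
$$\sum_{a\in A,\,b\in B}\tilde V_{ab}^{\,q}=\sum_{\nu}\binom q\nu\Big(\sum_{a\in A}y_a^\nu\Big)\Big(\sum_{b\in B}z_b^\nu\Big).$$
Here $\nu$ ranges over the $\Lambda=\binom{\kappa+1+q}{q}$ multi-indices of degree $q$ in $\kappa+2$ variables. Since $\eta^{-6}\le8^J$, for large $n$ we have
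$$\log\Lambda\le q\log\frac{e(\kappa+1+q)}{q}\le\frac{2c_0L}{J}\big(CJ+\log(1/c_0)\big).$$
Taking $c_0$ small ensures that $\Lambda\le n^{0.01}$ and $2^q\le n^{0.01}$.

Collect the groups of each rich cell into batches of $n_0=\lceil n^{1/4}\rceil$ groups, padding with empty groups. The total number of groups is then at most $n2^{-q}+\sqrt n\,(n_0+1)\le2n2^{-q}$. For two batches, the block sums form a product of an $n_0\times\Lambda$ matrix and a $\Lambda\times n_0$ matrix. Building these matrices costs $n_02^q\Lambda L^C\le n_0^2$.

Coppersmith (1982) showed that such a product takes $n_0^2\log^Cn_0$ operations whenever $\Lambda\le n_0^{0.1}$. Summing over pairs of batches, all block sums in one iteration cost at most
$$n^24^{-q}L^C. \tag{3.1}$$
Lemma A.5 shows that the rest of the iteration has the same expected cost.

## 4 THEORY

**Assumptions.** We use the setting of Yao et al. (2023). The kernel, the dimension and the points may vary arbitrarily with $n$, subject to Section 1.1. The level $\alpha\in(0,1)$ is fixed, and $L^5/s\to0$. Define
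$$\eta_n=\max\{(L^2/s)^{1/6},\,1/L\}.$$
Then $\eta_n^2L\to0$, and $\eta\ge\eta_n$ implies $m_0\le s$.

**Theorem 1.** *There are an absolute constant $c>0$ and a constant $\bar\eta>0$ depending only on $\alpha$ such that the following hold for any sequence $\eta\in[\eta_n,\bar\eta]$.*

*(a) For large $n$, the expected cost of Algorithms 1 and 2 is at most $n^{2-c/\log(1/\eta)}$.*

*(b) The estimate satisfies $|\hat\varepsilon/\varepsilon_{1-\alpha}-1|\le C_\alpha\eta+o_{\mathbf P}(1)$.*

*(c) If $\eta=\eta_n$, then the expected cost is at most $n^{2-c/\log\log n}$, we have $F_s(\hat\varepsilon)\to1-\alpha$ in probability, and*
$$\mathbf P\big(\|\tilde{\mathsf K}-\mathsf K\|_\infty\le\hat\varepsilon\big)\to1-\alpha .$$

**Remarks.** The cost does not depend on $s$ or $d$, because only $m_0$ columns of $\mathsf Z$ are read. For a given $\eta$, the estimate depends on $s$ only through the factor $s^{-1/2}$, so it extrapolates to any larger number of features. The cost in (c) is smaller than $n^2/\log^An$ for every fixed $A$, although its exponent tends to 2.

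The next result concerns evaluating the bootstrap on a subset of entries. Let $G$ be the centered Gaussian array with the same covariance as $(Z(a)Z(b))_{a,b}$. This is the ideal object that the bootstrap imitates. Let $Q(\beta)$ be the $\beta$-quantile of $\|G\|_\infty$. For a nonempty set $S$ of entries, possibly random but independent of $G$, let $Q_S(\beta)$ be the $\beta$-quantile of $\max_{(a,b)\in S}|G_{ab}|$.

**Theorem 2.** *Fix $\eta\in(0,\bar\eta]$.*

*(a) Replace Step 2 of Algorithm 2 by evaluating each entry between rich cells independently with probability $p=2^{-\eta^2q}$. Then Theorem 1(b) still holds. For large $n$, the expected cost is at most $n^{2-c\eta^2/\log(1/\eta)}$, without fast matrix multiplication.*

*(b) Let $\lambda_n$ be a correction factor that does not depend on the kernel or the points. Suppose that for all large $n$, every kernel and dataset admit a set $S$ of at most $n^\gamma$ entries with $|\lambda_nQ_S(1-\alpha)/Q(1-\alpha)-1|\le\eta$. Then $\gamma\ge2-8\eta$.*

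Thus subsampling can save at most $8\eta$ in the exponent, even when the subset is chosen with full knowledge of $\mathsf K$. Algorithm 2 saves $c/\log(1/\eta)$.

If a constant factor is acceptable, there is a much simpler method. Draw independent vectors $g_1,\dots,g_N\sim N(0,I_s)$, and put
$$\hat w=\frac1N\sum_{j=1}^N\max_a(\mathsf Zg_j)_a,\qquad \bar\varepsilon=\frac{2\sqrt2\,\hat w+\sqrt{3\log(2/\alpha)}}{\sqrt s}.$$
This takes $O(Nns)$ operations.

**Theorem 3.** *If $N\to\infty$, then $\liminf\mathbf P(\|\tilde{\mathsf K}-\mathsf K\|_\infty\le\bar\varepsilon)\ge1-\alpha$. Moreover, with probability tending to 1,*
$$\bar\varepsilon\le4\varepsilon_{1-\alpha}+C_\alpha/\sqrt s\le C'_\alpha\,\varepsilon_{1-\alpha}.$$

## 5 CONCLUSION

The entrywise error of RFF can be estimated accurately, and with exact asymptotic coverage, in less time than it takes to write down the kernel matrix. This requires no assumptions beyond those already used to justify the bootstrap.

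Theorems 1 and 2 are statements about asymptotic complexity. Their constants are small, and we have not run experiments or claimed a speedup at practical sizes. The bound of Theorem 3 can be used directly. It remains open whether calibration is possible in time $n^{2-c}$, and what factor is achievable in nearly linear time. Theorem 2(b) does not settle either question, since it applies only to subsampling.

---

# Supplementary Material

Appendices A, B and C contain the proofs of Theorems 1, 2 and 3. Throughout, $n$ is sufficiently large and $\bar\eta$ is sufficiently small. Since $J\le C\log L$, we have $q\ge cL/\log L$, so $2^q$ eventually exceeds any fixed power of $L$.

## A Proof of Theorem 1

We use the following facts about a centered Gaussian vector $Y\in\mathbb R^p$, $p\ge2$, whose variances are at most $\sigma^2$. The first two can be found in Ledoux and Talagrand (1991).

- **(G1)** We have $\mathbf E\max_iY_i\le\sigma\sqrt{2\log p}$. If $\mathrm{sd}(Y_i-Y_j)\ge r$ for all $i\ne j$, then $\mathbf E\max_iY_i\ge cr\sqrt{\log p}$ (Sudakov's inequality).
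- **(G2)** A $\sigma$-Lipschitz function of a standard Gaussian vector, such as $\max_iY_i$, has variance at most $\sigma^2$. It deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/(2\sigma^2)}$. Its quantiles at levels $\beta<\beta'$ differ by at most $\sigma(\Phi^{-1}(\beta')-\Phi^{-1}(\beta))$, where $\Phi$ is the standard normal distribution function.
- **(G3)** Let $Y'$ be centered Gaussian with $\mathbf E(Y_i-Y_j)^2\le\mathbf E(Y_i'-Y_j')^2+\Delta$ for all $i,j$. Then for every $\mu\in\mathbb R^p$,
$$\mathbf E\max_i(Y_i+\mu_i)\le\mathbf E\max_i(Y'_i+\mu_i)+\sqrt{\Delta\log p}.$$

For $\Delta=0$, (G3) is the Sudakov–Fernique inequality in the form of Vitale (2000). The general case follows by adding independent $N(0,\Delta/2)$ variables to the coordinates of $Y'$.

Let $M=\mathbf E\|G\|_\infty$, let $F$ be the distribution function of $\|G\|_\infty$, and let $\delta(a,a')=\mathrm{sd}(Z(a)-Z(a'))=(2-2\mathsf K_{aa'})^{1/2}$. Yao et al. (2023) used the random phase to prove $\mathrm{var}(G_{ab})\ge1/2$. The first lemma extends their observation to increments.

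**Lemma A.1.** *For all $a,a',b$, we have $\frac12\le\mathrm{var}(G_{ab})\le\frac32$ and*
$$\delta(a,a')/\sqrt2\le\mathrm{sd}(G_{ab}-G_{a'b})\le\sqrt2\,\delta(a,a').$$
*In particular, $c\le M\le C\sqrt L$.*

*Proof.* We have
$$Z(a)Z(b)=\cos\langle W,x_a-x_b\rangle+\cos(\langle W,x_a+x_b\rangle+2U).$$
The second term has conditional mean zero given $W$, so the two arrays on the right are uncorrelated. Hence we may write $G=G^-+G^+$ with independent centered Gaussian arrays. Averaging over $U$ gives
$$\mathrm{cov}(G^+_{ab},G^+_{a'b'})=\tfrac12k(x_a+x_b,\,x_{a'}+x_{b'}). \tag{A.1}$$
For fixed $b$, the vector $(\sqrt2G^+_{ab})_a$ is therefore $N(0,\mathsf K)$, which proves both lower bounds. The upper bounds follow from $\mathrm{var}(G^-_{ab})\le1$ and $|Z(b)|\le\sqrt2$. ∎

The products $Z(a)Z(b)$ are bounded and have variances at least $1/2$. Theorem 2.1 of Chernozhukov et al. (2022) and Nazarov's inequality (Chernozhukov et al., 2017) therefore give, for all $h>0$,
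$$\sup_u|F_s(u/\sqrt s)-F(u)|\le C\Big(\frac{\log^5(ns)}{s}\Big)^{1/4}\to0,\qquad \sup_u\big(F(u+h)-F(u)\big)\le Ch\sqrt L. \tag{A.2}$$

**Lemma A.2.** *There are an event $\mathcal E$ determined by $\mathsf Z$, with $\mathbf P(\mathcal E)\ge1-n^{-2}$, and a number $\tau=C\sqrt{L/m}$ such that the following hold on $\mathcal E$.*

*(i) The conditional standard deviations of $X_{ab}$ and $X_{ab}\pm X_{a'b'}$ are within $\tau$ of their counterparts for $G$. Also, $|\hat\delta-\delta|\le\tau$.*

*(ii) We have $\tau\le C\eta^3R_0$, and $\tau\le R/100$ for the radius $R$ of any rich cell.*

*(iii) We have $R_0\sqrt L\le CM$.*

*(iv) If $a$ lies in a rich cell with center $o$ and radius $R$, then $\sum_{l\le m}(Z_l(a)-Z_l(o))^2\le4mR^2$.*

*Proof.* Consider $m'\ge2$ i.i.d. variables in $[0,1]$. By Theorem 10 of Maurer and Pontil (2009), their sample standard deviation is within $\sqrt{2x/(m'-1)}$ of the true one with probability at least $1-2e^{-x}$.

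After rescaling, apply this result and Hoeffding's inequality to the $O(n^4)$ variables
$$Z(a)-Z(a'),\qquad Z(a)Z(b),\qquad Z(a)Z(b)\pm Z(a')Z(b'),$$
which are all bounded by 4. A union bound gives an event $\mathcal E$ on which, for every $2\le m'\le m_0$, their sample means and standard deviations over the first $m'$ features are within $C\sqrt{L/m'}$ of the true values. This covers the data-dependent value $m'=m$.

The conditional variance of $\sum_l\omega_lf_l$ is the sample variance of $f_1,\dots,f_m$, so (i) follows. Part (ii) follows from the definition of $m$, the bound $R_0\le4$, and $R>\eta^2R_0$.

For (iii), the case $R_0=L^{-1/2}$ follows from $M\ge c$. Otherwise, the initial $\lfloor n^{1/4}\rfloor$ centers are $R_0$-separated in $\hat\delta$, and hence $R_0/2$-separated in $\delta$. Lemma A.1 and (G1), applied to one column of $G$, give $M\ge cR_0\sqrt L$.

For (iv), the sample standard deviation of the $m$ differences is at most $R+2\tau$, and their sample mean is at most $\tau$ in absolute value. ∎

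Lemmas A.1 and A.2(i) imply that, on $\mathcal E$,
$$\begin{aligned}\mathrm{sd}_*(X_{ab}-X_{a'b'})&\le\sqrt2\,\hat\delta(a,a')+\sqrt2\,\hat\delta(b,b')+4\tau,\\ \mathrm{sd}_*(X_{ab}-X_{a'b})&\ge\hat\delta(a,a')/\sqrt2-2\tau.\end{aligned} \tag{A.3}$$
In particular, $\mathrm{sd}_*(V_{ab})\le3R$ on a pair of rich cells whose larger radius is $R$. In Lemmas A.3–A.6, we condition on a matrix $\mathsf Z$ for which $\mathcal E$ holds.

**Lemma A.3.** *There are an absolute constant $C_0$, not depending on $c_0$, and an event $\mathcal H$ determined by $g$, with $\mathbf P_*(\mathcal H)\ge1-1/n$, such that the following holds. For every entry of a pair of rich cells with larger radius $R$, each of*
$$\mathbf E_*V_{ab}^q,\qquad \mathbf E_*[\tilde V_{ab}^{\,q}1_{\mathcal H}],\qquad 1_{\mathcal H}\,\mathbf E_*[(\tilde V_{ab}-V_{ab})^q\mid g]$$
*is at most $(C_0R\sqrt q)^q=(t/16)^q$.*

*Proof.* The first bound holds because $V_{ab}$ is centered Gaussian with standard deviation at most $3R$.

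Let $R_a$ be the radius of the rich cell containing $a$. Since $\mathbf E\omega_l^2=1/m$, Lemma A.2(iv) gives $\mathbf E_*|u_a|^2\le4R_a^2$. The map $g\mapsto|u_a|$ is $C/\sqrt m$-Lipschitz. By (G2) and a union bound, with probability at least $1-1/n$,
$$|u_a|\le2R_a+C\sqrt{L/m}\le CR_a\qquad\text{for all such }a.$$
Let $\mathcal H$ be this event. Also, $|v_b|\le2R_0\sqrt m\le2\sqrt\kappa$.

Given $g$, the difference $\tilde V_{ab}-V_{ab}$ is an average of $\kappa$ independent centered variables with sub-exponential norm at most $C|u_a||v_b|$. Since $q\le\kappa$, Bernstein's inequality bounds its $L^q$ norm by $C|u_a||v_b|\sqrt{q/\kappa}$. On $\mathcal H$, this is at most $CR\sqrt q$, which proves the third bound. Minkowski's inequality gives the second. ∎

The next lemma shows that recentering makes the extreme entries stand out on every pair of rich cells.

**Lemma A.4.** *If $c_0$ is small enough, then every pair of rich cells satisfies*
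$$\mathbf P_*\Big(\max_{\mathcal A\times\mathcal B}V_{ab}<2t\Big)\le4^{-q},$$
*and the same holds for $-V$.*

*Proof.* By symmetry, assume that $\mathcal A$ has the larger radius $R$. It contains points $a_1,\dots,a_D$ that are pairwise more than $R/2$ apart. By (A.3), the differences of the variables $V_{a_io'}$ have standard deviations at least $R/4$. Hence (G1) gives
$$\mathbf E_*\max_iV_{a_io'}\ge c_1R\sqrt{\log D}$$
for an absolute constant $c_1$. By (G2), this maximum falls below $\frac12c_1R\sqrt{\log D}$ with probability at most $\exp(-c_1^2\log(D)/72)$.

Since $\log D\ge L/(8J)$, we have $q\le16c_0\log D$. For small $c_0$, it follows that $2t=32C_0R\sqrt q\le\frac12c_1R\sqrt{\log D}$, and that the probability above is at most $4^{-q}$. Finally, $V$ and $-V$ have the same conditional law. ∎

**Lemma A.5.** *An iteration of Algorithm 2 returns $T$ with conditional probability at least $1-16^{-q}-1/n$. Its conditional expected cost is at most $n^24^{-q}L^C$.*

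*Proof.* Because $q$ is even, any block containing an entry with $|\tilde V_{ab}|\ge t$ is flagged. Suppose that an entry is selected as a function of $g$, that it satisfies $|V_{ab}|\ge2t$, and that $\mathcal H$ holds. By Lemma A.3 and Markov's inequality,
$$\mathbf P_*(\text{its block is not flagged}\mid g)\le16^{-q}. \tag{A.4}$$

Take the first retained pair that attains $T$. If it involves a small cell, Step 1 evaluates it. Otherwise, it maximizes either $V$ or $-V$ on its cell pair. If that maximum is below $2t$, then the whole cell pair is evaluated. If it is at least $2t$, then (A.4) applies. This proves the first claim.

A block has at most $4^q$ entries. By Lemma A.3 and Markov's inequality, it is flagged with probability at most $4^q16^{-q}+1/n$. Next, apply Lemma A.4 to a cell pair, and apply (A.4) to its maximizers of $V$ and $-V$. This shows that the cell pair is evaluated in full with probability at most $2\cdot4^{-q}+2\cdot16^{-q}+1/n$.

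Each entry is therefore evaluated in one of these two ways with probability at most $C4^{-q}$. Adding the costs from Section 3 completes the proof. ∎

**Lemma A.6.** *For all $u\in\mathbb R$ and $h>0$,*
$$F(u-h)-\frac{C\eta^2M}{h}\le\mathbf P_*(T\le u)\le F(u+h)+\frac{C\eta^2M}{h}.$$

*Proof.* Form a Gaussian vector from the variables $\pm X_{ab}$ and one extra coordinate equal to zero. Do the same for $G$. By Lemma A.2(i), corresponding increments have standard deviations that differ by at most $\tau$. Also,
$$(x+\tau)^2\le(1+\eta^2)^2x^2+2\tau^2/\eta^2 .$$
Apply (G3) with shift $u$ on the extra coordinate and shift zero on the others. Using Lemma A.2(ii) and (iii), we obtain
$$\mathbf E_*(\|X\|_\infty\vee u)\le\mathbf E\big((1+\eta^2)\|G\|_\infty\vee u\big)+\frac{C\tau\sqrt L}{\eta}\le\mathbf E(\|G\|_\infty\vee u)+C\eta^2M .$$
Taking $u=0$ shows that $\mathbf E_*\|X\|_\infty\le CM$. The same argument with $X$ and $G$ exchanged then gives the reverse inequality, with the same error.

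Let $\pi$ map each point of a small cell to its center, and fix all other points. By (A.3) and (G1),
$$0\le\mathbf E_*(\|X\|_\infty-T)\le\mathbf E_*\max_{a,b}|X_{ab}-X_{\pi(a)\pi(b)}|\le C\eta^2R_0\sqrt L\le C\eta^2M.$$
Since $T\le\|X\|_\infty$, it follows that
$$\sup_u\big|\mathbf E_*(T\vee u)-\mathbf E(\|G\|_\infty\vee u)\big|\le C\eta^2M.$$
For any integrable random variable $\xi$, the quotient $[\mathbf E(\xi\vee(u+h))-\mathbf E(\xi\vee u)]/h$ lies between $\mathbf P(\xi\le u)$ and $\mathbf P(\xi\le u+h)$. Applying this to $T$ and $\|G\|_\infty$ proves the lemma. ∎

**Concluding the proof of Theorem 1.** Outside $\mathcal E$, the cost is at most $n^2L^C$, which contributes at most $L^C$ to the expectation. On $\mathcal E$, Lemma A.5 bounds the expected cost by $Nn^24^{-q}L^C$. The total is at most $n^22^{-q}\le n^{2-c/\log(1/\eta)}$, which proves (a).

By Lemma A.5, with probability tending to 1, the outputs $T_1,\dots,T_N$ coincide with $N$ conditionally independent copies of $T$. Combine Lemma A.6 with the Dvoretzky–Kiefer–Wolfowitz inequality. For any deterministic $h>0$, with probability tending to 1,
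$$Q(1-\alpha-\zeta)-h\le\sqrt s\,\hat\varepsilon\le Q(1-\alpha+\zeta)+h,\qquad \zeta=\frac{C\eta^2M}{h}+N^{-1/3}, \tag{A.5}$$
provided that the two levels lie in $(0,1)$.

By (G2), the function $Q$ is $C_\alpha$-Lipschitz on a neighborhood of $1-\alpha$ that depends only on $\alpha$. Considering a single entry gives $Q(1-\alpha)\ge\Phi^{-1}(1-\alpha/2)/\sqrt2$. Chebyshev's inequality and (A.2) now give
$$M\le Q(1-\alpha)+C_\alpha,\qquad Q(1-\alpha)\ge c_\alpha M,\qquad \sqrt s\,\varepsilon_{1-\alpha}=Q(1-\alpha)+o(1). \tag{A.6}$$
Taking $h=\eta M$ in (A.5) proves (b).

For (c), take $h=\eta=\eta_n$. Then $h\sqrt L\to0$ and $\zeta\le C\eta_n\sqrt L+N^{-1/3}\to0$. By (A.2), both deterministic endpoints $u$ in (A.5) satisfy $F_s(u/\sqrt s)\to1-\alpha$. This proves both limits in (c). The cost bound follows from $\log(1/\eta_n)\le\log\log n$. ∎

## B Proof of Theorem 2

**Part (a).** The sampled entries can be listed by geometric skips. The expected cost is therefore at most $(pn^2+n^{3/2})L^C$, which has the stated form.

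To prove accuracy, we show that many entries are nearly maximal. Condition on $\mathsf Z$, and assume that $\mathcal E$ holds. List the signed retained entries $\pm X_{ab}$ as linear functions $X_i(g)$, and let $i^*(g)$ be the first maximizing index. Call an index *rich* if both of its points lie in rich cells.

A rich index can be the maximizer only if it maximizes the correspondingly signed $V$ on its cell pair. By Lemmas A.3 and A.4, every rich index therefore satisfies
$$\mu_i:=\mathbf P_*(i^*(g)=i)\le4^{-q}+\mathbf P_*(|V_{ab}|\ge2t)\le2\cdot4^{-q}.$$

Let $g'=\theta g+\sqrt{1-\theta^2}\,g''$, where $\theta=1-\eta^2$ and $g''$ is an independent copy of $g$. Define $f_i(g)=\mathbf P_*(i^*(g')=i\mid g)$, so that $\sum_if_i=1$. Nelson's (1973) hypercontractive inequality states that $\|\mathbf E[\phi(g')\mid g]\|_2\le\|\phi\|_{1+\theta^2}$. Since $2/(1+\theta^2)\ge1+\eta^2$, it gives
$$\mathbf E_*\sum_{i\text{ rich}}f_i^2\le\sum_{i\text{ rich}}\mu_i^{1+\eta^2}\le2p^2 .$$
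Moreover, $\mathbf E[g\mid g']=\theta g'$, and so
$$\mathbf E_*\sum_if_i(g)\big(T-X_i(g)\big)=\mathbf E_*T-\mathbf E_*X_{i^*(g')}(g)=\eta^2\,\mathbf E_*T.$$

Define $I=\{i:T-X_i(g)\le\eta\,\mathbf E_*T\}$. By Markov's inequality, with probability at least $1-2\eta-2\sqrt p$,
$$\sum_{i\in I}f_i\ge\tfrac12\qquad\text{and}\qquad\sum_{i\text{ rich}}f_i^2\le p^{3/2}.$$
If $I$ contains an index that is not rich, Step 1 evaluates it. Otherwise, the Cauchy–Schwarz inequality gives $|I|\ge p^{-3/2}/4$. Each entry accounts for at most two indices, so the sample misses $I$ with probability at most $\exp(-p^{-1/2}/8)$.

Since $p\to0$ and $\mathbf E_*T\le CM$, the output of an iteration lies in $[T-C\eta M,\,T]$ with probability at least $1-2\eta-o(1)$. Together with Lemma A.6, this gives (A.5) with $h=C\eta M$ and $\zeta=C\eta+o(1)$. The accuracy claim follows from (A.6).

**Part (b).** First let all the points coincide. Then all entries of $G$ are equal, so $Q_S=Q$. This forces $\lambda_n\le1+\eta$.

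Next take $d=1$, $x_a=2^a$, and $k(x,x')=k_0(x-x')$ with $k_0(x)=(1-|x|)_+$. For two pairs of points with differences $y$ and $y'$, the covariance of the corresponding entries of $G^-$ is
$$\tfrac12k_0(y-y')+\tfrac12k_0(y+y')-k_0(y)k_0(y').$$
Distinct pairs $a>b$ have distinct positive integer differences and distinct sums. Together with (A.1), this shows that the entries $G_{ab}$ with $a>b$ are independent $N(0,1)$ variables. The diagonal entries have variance $1/2$.

Consequently, $Q(1-\alpha)\ge(2-o(1))\sqrt L$. A union bound, conditional on $S$, gives $Q_S(1-\alpha)\le\sqrt{2\gamma L+2\log(2/\alpha)}$. Hence $(1+\eta)\sqrt{2\gamma}\ge2(1-\eta)$, and
$$\gamma\ge2\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge2-8\eta .$$
This completes the proof. ∎

## C Proof of Theorem 3

Let $\Gamma,\Gamma'$ be independent $N(0,\mathsf K)$ vectors, and put $w=\mathbf E\max_a\Gamma_a$. Given $\mathsf Z$, each $\mathsf Zg_j$ is $N(0,\tilde{\mathsf K})$, with variances at most 2. By (G2) and (G3),
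$$|\hat w-w|\le\big(4\|\tilde{\mathsf K}-\mathsf K\|_\infty L\big)^{1/2}+O_{\mathbf P}(N^{-1/2})=o_{\mathbf P}(1). \tag{C.1}$$
The last step uses Hoeffding's bound $\|\tilde{\mathsf K}-\mathsf K\|_\infty=O_{\mathbf P}(\sqrt{L/s})$.

Put $\varphi=\langle W,x_a-x_{a'}\rangle$ and $\psi=\langle W,x_b-x_{b'}\rangle$. Bound the increments of $G^-$ using $(\cos x-\cos y)^2\le2-2\cos(x-y)$, and compute those of $G^+$ from (A.1). This gives
$$\begin{aligned}\mathrm{var}(G_{ab}-G_{a'b'})&\le2\mathbf E[1-\cos(\varphi-\psi)]+\mathbf E[1-\cos(\varphi+\psi)]\\&\le4\mathbf E[1-\cos\varphi\cos\psi]\\&\le2\delta(a,a')^2+2\delta(b,b')^2,\end{aligned}$$
where the last step uses $(1-\cos\varphi)(1-\cos\psi)\ge0$.

The right side is the increment variance of the array $\sqrt2(\Gamma_a+\Gamma'_b)$. Hence (G3) gives $\mathbf E\max_{a,b}G_{ab}\le2\sqrt2\,w$. By (G2) and Lemma A.1,
$$\mathbf P\big(\|G\|_\infty>2\sqrt2\,w+x\big)\le2e^{-x^2/3}\qquad\text{for all }x>0.$$
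The right side is continuous in $x$ and equals $\alpha$ at $x=\sqrt{3\log(2/\alpha)}$. The coverage claim now follows from (A.2) and (C.1).

For tightness, Jensen's inequality and (A.1) give $M\ge\mathbf E\max_aG^+_{a1}=w/\sqrt2$. By (A.6),
$$2\sqrt2\,w\le4M\le4\sqrt s\,\varepsilon_{1-\alpha}+C_\alpha\qquad\text{and}\qquad\sqrt s\,\varepsilon_{1-\alpha}\ge c_\alpha.$$
Combining these bounds with (C.1) completes the proof. ∎
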